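# Least Squares Matching Problems Without False Minima

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a compact connected Lie group $G$ act orthogonally on a Euclidean space. We call the action trap free if, for all $x$ and $y$, every local minimum of $\|gx-y\|^2$ on $G$ is global. We decide which irreducible actions are trap free, except for one family and one single action, which remain open: $U(m)\times Sp(2)$ on $\mathbb C^m\otimes\mathbb C^4$ for $m\ge4$, and $Spin(11)\times Sp(1)$ on $\mathbb R^{64}$. Apart from these, and up to orbit equivalence, the trap free irreducible actions are the taut ones together with the tensor product actions of $G_2\times SO(3)$, $Spin(7)\times SO(4)$, and $Sp(n)\times U(3)$ for $n\ge 2$. These last actions are not taut. Thus steepest descent can succeed for all data without the cost functions being perfect Morse functions.

## INTRODUCTION

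Brockett [1] proposed solving matching problems by steepest descent on a Lie group. For a compact group acting linearly, his problem is the following.

**Matching Problem.** Given an orthogonal action of a compact connected Lie group $G$ on $V$, and points $x,y\in V$, minimize $\|gx-y\|^2$ over $G$.

He analyzed two cases: the orthogonal group acting on lists of vectors, and the same group acting on symmetric matrices. In both he listed the stationary points for generic data and found no false minima on either component of the group. We ask which other actions behave in this way. Call an action *trap free* if every local minimum is global, whatever $x$ and $y$ may be.

Morse theory supplies a large class of examples. An action is *taut* if every nondegenerate distance function on every orbit has as few stationary points as mod 2 homology permits. Such a function has just one local minimum. Bott and Samelson [2] proved that isotropy representations of symmetric spaces are taut. By Dadok's theorem [3], these have the same orbits as the *polar* actions, meaning those for which some subspace meets every orbit orthogonally. The irreducible polar actions are listed in [3, 4]. Gorodski and Thorbergsson [5] proved that the taut irreducible actions which are not polar are exactly

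$$
\begin{aligned}
SO(2)\times Spin(9)&\ \text{ on }\ \mathbb R^2\otimes\mathbb R^{16},\\
U(2)\times Sp(n)&\ \text{ on }\ \mathbb C^2\otimes_{\mathbb C}\mathbb C^{2n},\qquad n\ge2,\\
SU(2)\times Sp(n)&\ \text{ on }\ S^3\mathbb C^2\otimes_{\mathbb H}\mathbb C^{2n},\qquad n\ge2 .
\end{aligned}\tag{1}
$$

Tautness restricts the saddle points as well as the minima, while the success of descent depends only on the minima. Our first results show that the difference matters. The actions

$$
\begin{aligned}
G_2\times SO(3)&\ \text{ on }\ \mathbb R^7\otimes\mathbb R^3,\\
Spin(7)\times SO(4)&\ \text{ on }\ \mathbb R^8\otimes\mathbb R^4,\\
Sp(n)\times U(3)&\ \text{ on }\ \mathbb C^{2n}\otimes_{\mathbb C}\mathbb C^3,\qquad n\ge2,
\end{aligned}\tag{2}
$$

are trap free (Theorems 3 and 4). They are not polar [3, 4] and do not occur in (1), so they are not taut.

We then prove that, up to orbit equivalence, there are no further irreducible examples except possibly

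$$
U(m)\times Sp(2)\ \text{ on }\ \mathbb C^m\otimes_{\mathbb C}\mathbb C^4\ \ (m\ge4),\qquad Spin(11)\times Sp(1)\ \text{ on }\ \mathbb R^{64}
\tag{3}
$$

(Theorem 6). We have not been able to decide the cases (3), and we do not classify reducible actions.

In geometric language, an action is trap free when all its orbits have the two-piece property [6]. For general submanifolds of spheres this property is known to be weaker than tautness [7]. The actions (2) show that it is weaker even for orbits of irreducible representations. The tests we use to exclude actions come from Kuiper's theory of top sets and osculating spaces [6], and our use of them with slice representations follows the strategy of [5]. The homological arguments of [5] are not available to us. The torus that governs the first two actions in (2) appears in the work of Gorodski and Lytchak on orbit spaces [8].

The results also bear on Brockett's weighted cost $\operatorname{tr}\Theta^TQ\Theta N-2\operatorname{tr}M\Theta^T$. Minimizing it over $O(n)$ is NP-hard even when $M$ has rank one [9]. For such $M$, Theorem 5 shows that enlarging $O(n)$ to $U(n)$ never changes the minimum, and that it removes the false minima for all complex data precisely when $n\le3$.

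## OPTIMALITY CONDITIONS

The problem is to maximize $\ell_y=\langle\,\cdot\,,y\rangle$ on the orbit $Gx$. Let $\mathfrak g$ be the Lie algebra of $G$. The point $x$ is stationary when $y$ lies in the normal space $N_x=(\mathfrak gx)^\perp$. In that case

$$
H_{x,y}(\xi):=\langle\xi x,\xi y\rangle=-\frac{d^2}{dt^2}\Big|_{t=0}\ell_y(e^{t\xi}x).
$$

We call $x$ a *nondegenerate maximum* if $H_{x,y}(\xi)>0$ whenever $\xi x\ne0$. The following equivalences are standard in the theory of the two-piece property.

**Theorem 1.** *The following are equivalent.*

(a) *The action is trap free.*

(b) *Every stationary point with $H_{x,y}\ge0$ is a global maximum.*

(c) *Every set $Gx\cap\{\ell_y\ge c\}$ is connected.*

(d) *For a dense set of $x$ and for all $y$, any two nondegenerate maxima of $\ell_y$ on $Gx$ have the same value.*

**Proof.** Clearly (b) implies (a), and (a) implies (d).

Assume (d), and take $x$ in the dense set. Two distinct nondegenerate maxima $x',x''$ would persist, with different values, when $y$ is changed to $y+\epsilon x'$. So there is at most one. For almost every $y$ the function $\ell_y$ is Morse, hence has only one local maximum, and (c) follows for these pairs. If such pairs $(x_k,y_k)$ converge to $(x,y)$, then for suitable $\epsilon_k\to0$ the sets $Gx_k\cap\{\ell_{y_k}\ge c-\epsilon_k\}$ converge to $Gx\cap\{\ell_y\ge c\}$ in the Hausdorff metric. This proves (c) in general.

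Assume (c). In proving (b) we may replace $y$ by $y+\epsilon x$, and so suppose that $x$ is a nondegenerate maximum. Then $x$ maximizes $\ell_{y+tx}$ for large $t$. Let $t_0$ be the least $t\ge0$ for which it does. If $t_0>0$, the maximizers for $0\le t<t_0$ lie outside a fixed neighborhood of $x$. The set of maximizers for $t_0$ then contains $x$ as an isolated point, and contains another point as well. This contradicts (c). ∎

For an orthonormal basis $\{\xi_k\}$ of $\mathfrak g$, the descent equation is

$$
\dot g=\sum_k\langle\xi_kgx,y\rangle\,\xi_kg .
$$

Its solutions converge because the cost is analytic. For a trap free action, (b) gives an unstable direction at every nonoptimal equilibrium. By the center-stable manifold theorem, almost every solution then tends to an optimal match. For any other action, (d) fails, and for some data an open set of solutions tends to a false match. So the trap free actions are exactly those for which descent works, from almost every start, for all data.

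By the *slice* at $z$ we mean the action on $N_z$ of the identity component of the stabilizer $G_z$.

**Theorem 2.** *Suppose the action of $G$ on $V$ is trap free.*

(i) *Every invariant subspace and every slice is trap free.*

(ii) *The span of $Gx$ is spanned by $x$ and the vectors $\xi x$ and $\xi\xi'x$ with $\xi,\xi'\in\mathfrak g$.*

(iii) *Let $V_1,\dots,V_r$ be pairwise inequivalent irreducible real submodules, each with an invariant orthogonal complex structure. If $0\ne x_k\in V_k$, then the functionals $\mu_k(\xi)=\langle\xi x_k,ix_k\rangle$ are linearly independent. In particular, any choice of one weight from each $V_k$ is linearly independent, and no $V_k$ carries a nonconstant invariant holomorphic polynomial.*

(iv) *Suppose $G=G_1\times G_2$ and $V=W_1\otimes_{\mathbb F}W_2$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Let $w_k\in W_k$, and let $S_k$ be the $\mathbb F$-span of $G_kw_k$. If both $S_k$ have dimension at least two, then $S_k$ is spanned over $\mathbb F$ by $w_k$ and $\mathfrak g_kw_k$.*

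**Proof.** (i) The claim about subspaces is immediate. For small $a\in N_z$, the tubular neighborhood theorem shows that $\ell_z$ attains its maximum $m$ on $G(z+a)$ exactly on $z+G_za$. The part of this set where $\ell_y\ge c$ is the decreasing intersection, as $t\to\infty$, of the compact connected sets

$$
G(z+a)\cap\{\ell_y+t(\ell_z-m)\ge c\}.
$$

It is therefore connected. In particular $G_za$ is an orbit of the identity component, and Theorem 1(c) holds for the slice.

(ii) If $y$ is orthogonal to the listed vectors, Theorem 1(b) applies to both $y$ and $-y$. Hence $\ell_y$ vanishes on $Gx$.

(iii) Suppose $\sum c_k\mu_k=0$, and put $x=\sum x_k$ and $y=\sum c_kix_k$. Then $y\in N_x$ and $H_{x,y}=0$, so $\ell_y$ is constant on $Gx$, with value zero. Since the $V_k$ are inequivalent, this orbit spans their sum. Thus $y=0$.

For a weight vector, $\mu_k$ is a nonzero multiple of the weight. Finally, let $f$ be a nonconstant homogeneous holomorphic invariant, and let $x$ maximize $|f|$ on the unit sphere. Then $df_x$ is a nonzero multiple of the Hermitian product with $x$, and invariance gives $\mu=0$, which is impossible.

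(iv) Apply (ii) at $w_1\otimes w_2$, whose orbit spans $S_1\otimes S_2$ over $\mathbb F$, and project to $(S_1/\mathbb Fw_1)\otimes(S_2/\mathbb Fw_2)$. Only the terms $\xi_1w_1\otimes\xi_2w_2$ survive. ∎

## TWO EXCEPTIONAL MATCHING PROBLEMS

Let $(K,d,k)$ be $(G_2,7,3)$ or $(Spin(7),8,4)$. Write $\mathbb R^7=\mathbb C^3\oplus\mathbb R$ and $\mathbb R^8=\mathbb C^4$, and let $\omega$ be the Kähler form. Then $K$ is the stabilizer of the $k$-form

$$
\varphi=\operatorname{Re}(dz_1\wedge dz_2\wedge dz_3)+\omega\wedge dt
\quad\text{or}\quad
\varphi=\operatorname{Re}(dz_1\wedge\cdots\wedge dz_4)+\tfrac12\omega^2 .
$$

We use the following facts [10]. The group $K$ is transitive on orthonormal $(k-1)$-frames. The stabilizer of such a frame is $SU(2)$, acting on the orthogonal complement as on $\mathbb R\oplus\mathbb C^2$. The fixed line is spanned by the unit vector obtained by inserting the frame into $\varphi$. Consequently $K$ is transitive on the orthonormal $k$-frames with any given value of $\varphi$.

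Let $G=K\times SO(k)$ act on $d\times k$ matrices, and let $\varphi(x)$ be the value of $\varphi$ on the columns of $x$. By the singular value decomposition, the orbit of $x$ is determined by $\varphi(x)$ and the singular values $a_1\ge\dots\ge a_k$. For $x$ of full rank, define its angle $\alpha\in[0,\pi]$ by $\varphi(x)=a_1\cdots a_k\cos\alpha$.

**Theorem 3.** *The actions of $G_2\times SO(3)$ on $\mathbb R^7\otimes\mathbb R^3$ and of $Spin(7)\times SO(4)$ on $\mathbb R^8\otimes\mathbb R^4$ are trap free. If $x,y$ have full rank, ordered singular values $a_r,b_r$, and angles $\alpha,\beta$, then*

$$
\max_g\langle gx,y\rangle=\max\Big\{\sum_r a_rb_r\cos\theta_r:\ \sum_r\theta_r=\beta-\alpha\Big\}.\tag{4}
$$

**Proof.** Identify $z\in\mathbb C^k$ with the matrix having columns $z_re_r$. Its singular values are the $|z_r|$, and $\varphi(z)=\operatorname{Re}\prod z_r$. So every orbit meets $\mathbb C^k$.

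Call a point *generic* if its singular values are distinct and positive and $0<\alpha<\pi$. At a generic $z\in\mathbb C^k$, the gradients of the singular values and of $\varphi$ lie in $\mathbb C^k$. The gradient of $\varphi$ has $r$th entry $\prod_{s\ne r}\bar z_s$. These $k+1$ gradients are independent, so the orbit has codimension $k+1$ and

$$
N_z=\{w\in\mathbb C^k:\ \operatorname{Im}(\bar z_rw_r)\text{ does not depend on }r\}.\tag{5}
$$

Every other orbit has larger codimension:

- If the rank drops, the orbit of $SO(d)\times SO(k)$ already has codimension at least $d$.
- If the rank is full and two singular values agree, that larger orbit is connected and has codimension at least $k+1$. The $G$-orbit is a proper closed submanifold of it, because $\varphi$ is not constant on it.
- If $\alpha$ is $0$ or $\pi$, the last vector of the frame is determined by the others, and the codimension is at least $k+4$.

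Let a generic $x$ be a nondegenerate maximum of $\ell_y$. After moving both points by $G$, we have $x=z\in\mathbb C^k$ with $|z_r|=a_r$ and $\arg\prod z_r=\alpha$. Then $y\in\mathbb C^k$ by (5). For $0\le t\le1$ put $x_t=(1-t)x+ty$. If $\xi x\ne0$, then $H_{x,x_t}(\xi)>0$, so $\xi x_t\ne0$. The orbit dimension therefore never drops along the segment, and every $x_t$ is generic.

It follows that the moduli of the coordinates of $x_t$ keep their order, and that the argument of their product stays in $(0,\pi)$. Let $\theta_r\in(-\pi,\pi)$ be the angle through which the $r$th coordinate turns, and put $c_r=a_rb_r$. Then $c_1>\dots>c_k>0$ and

$$
\langle x,y\rangle=\sum c_r\cos\theta_r,\qquad c_1\sin\theta_1=\dots=c_k\sin\theta_k,\qquad \sum\theta_r=\beta-\alpha .
$$

We claim that the last two conditions determine the angles. The angles have a common sign, say nonnegative, and their sum is less than $\pi$. No $\theta_r$ with $r<k$ is obtuse, since that would give $\sin\theta_k<\sin\theta_r$. So $\theta_r=\arcsin((c_k/c_r)\sin\theta_k)$ for $r<k$.

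Regard the sum of the angles as a function $f$ of $\theta_k\in[0,\pi)$. Its derivative is positive for $\theta_k\le\pi/2$. For $\theta_k>\pi/2$ it is

$$
f'=1+\cot\theta_k\sum_{r<k}\tan\theta_r .
$$

This is positive whenever $f<\pi$, because then

$$
\sum_{r<k}\tan\theta_r\le\tan\sum_{r<k}\theta_r<\tan(\pi-\theta_k).
$$

Thus $f$ takes each value below $\pi$ at most once, which proves the claim.

The value at a nondegenerate maximum therefore depends only on the two orbits, and Theorem 1(d) applies. Every value on the right of (4) is attained by representatives in $\mathbb C^k$. For almost all pairs, we have shown that the maximum is one of these values. Continuity gives (4). ∎

## A QUATERNIONIC MATCHING PROBLEM

We realize the third action of (2) on $n\times3$ quaternionic matrices by $(S,U)x=SxU^*$, with $\langle x,y\rangle=\operatorname{Re}\operatorname{tr}xy^*$. The entries of $U$ lie in $\mathbb R+\mathbb Ri$. We also need the second copy $\mathbb D=\mathbb R+\mathbb Rj$ of the complex numbers. The main step is to show that curvature in the imaginary directions of $U(3)$ forces curvature in the real directions.

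**Lemma.** *Let $X,Y$ be positive definite Hermitian $3\times3$ matrices over $\mathbb D$, with adjugates $X^\#,Y^\#$. For $U\in U(3)$ put*

$$
\Phi(U)=\langle UXU^*,Y\rangle+\langle UX^\#U^*,Y^\#\rangle ,
$$

*and let $\Phi''(B)$ be the second derivative of $\Phi(e^{tB})$ at zero. Suppose that $\Phi$ is stationary at $I$, and that $\Phi''(i\Sigma)<0$ for every nonzero real symmetric $\Sigma$. Then $\Phi''(B)<0$ for every nonzero real skew symmetric $B$.*

**Proof.** We may assume that $B$ generates rotation of the first two coordinates at unit speed. A unitary change of basis over $\mathbb D$ turns $B$ into $\operatorname{diag}(j,-j,0)$. Consider the matrices $i\Sigma$ in which $\Sigma$ is the direct sum of a traceless $2\times2$ block and a scalar. The same change of basis turns them into the matrices $i\operatorname{diag}(z)$ with $z$ in the real subspace

$$
E=\{(\zeta,\bar\zeta,\rho):\ \zeta\in\mathbb D,\ \rho\in\mathbb R\}.
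$$

In the new basis define, for $a\ne b$,

$$
w_{ab}=X_{ab}\overline{Y_{ab}}+X^\#_{ab}\overline{Y^\#_{ab}},\qquad
\hat w_{ab}=X_{ab}Y_{ab}+X^\#_{ab}Y^\#_{ab},\qquad
d_a=\sum_{b\ne a}\operatorname{Re}w_{ab}.
$$

Introduce the Hermitian forms

$$
L(z)=\sum_a d_a|z_a|^2-\sum_{a\ne b}w_{ab}z_a\bar z_b,\qquad
\hat L(z)=\sum_a d_a|z_a|^2-\sum_{a\ne b}\hat w_{ab}z_a\bar z_b .
$$

From $-\Phi''(C)=\langle[C,X],[C,Y]\rangle+\langle[C,X^\#],[C,Y^\#]\rangle$ we get

$$
-\Phi''(B)=2L(j,-j,0),\qquad -\Phi''(i\operatorname{diag}z)=2\hat L(z).
$$

So $\hat L$ is positive definite on $E$. In particular $d_1+d_2>0$ and $d_3>0$.

We first compare $w$ with $\hat w$. Put $J_X=\operatorname{Im}(X_{12}X_{23}X_{31})$ and $\delta=4J_XJ_Y$. Since $X^\#_{12}=X_{13}X_{32}-X_{12}X_{33}$, we have $\operatorname{Im}(X_{12}\overline{X^\#_{12}})=J_X$, and likewise after cyclic permutation of the indices. Hence

$$
|w_{ab}|^2-|\hat w_{ab}|^2=\delta\qquad(a\ne b).\tag{6}
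$$

The same formula for the adjugate, together with $X^{\#\#}=(\det X)X$, gives

$$
\begin{aligned}
\operatorname{Im}(X^\#_{12}X_{23}X_{31})&=-X_{33}J_X,\\
\operatorname{Im}(X_{12}X^\#_{23}X^\#_{31})&=X^\#_{33}J_X,\\
\operatorname{Im}(X^\#_{12}X^\#_{23}X^\#_{31})&=-(\det X)J_X .
\end{aligned}
$$

Expand the triple products of the $w$'s and the $\hat w$'s, and use $\operatorname{Re}(u\bar v)-\operatorname{Re}(uv)=2\operatorname{Im}u\operatorname{Im}v$. The result is

$$
2\operatorname{Re}(w_{12}w_{23}w_{31}-\hat w_{12}\hat w_{23}\hat w_{31})=\delta\,\Xi,\tag{7}
$$

where

$$
\Xi=1+\sum_aX_{aa}Y_{aa}+\sum_aX^\#_{aa}Y^\#_{aa}+\det X\det Y>0 .
$$

Add $t(|z_1|^2-|z_2|^2)$ to both forms, and call the results $L_t$ and $\hat L_t$. By (6) and (7),

$$
\det\hat L_t=\det L_t+\delta\,(d_1+d_2+d_3+\Xi)\qquad\text{for all real }t.\tag{8}
$$

Now use the basis $f_1=(1,1,0)/\sqrt2$, $f_2=(j,-j,0)/\sqrt2$, $f_3=(0,0,1)$ of $E$. It is also a unitary basis of $\mathbb D^3$. Let $A$ and $\hat A$ be the real parts of the matrices of $L_t$ and $\hat L_t$ in this basis. They do not depend on $t$. If $v$ and $\hat v$ are the axial vectors of the imaginary parts, then

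$$
\det L_t=\det A-v^TAv,\qquad \det\hat L_t=\det\hat A-\hat v^T\hat A\hat v .
$$

As $t$ varies, $v_1$ and $v_2$ stay fixed while $v_3$ takes all real values.

The vector $(1,1,1)=\sqrt2f_1+f_3$ lies in the kernel of $A$. Indeed, it pairs to zero with $f_1$ and $f_3$ by the definition of the $d_a$, and with $f_2$ by stationarity in the direction $B$. Hence $\det A=0$ and $A_{11}=A_{33}/2=d_3/2>0$.

Suppose that $\Phi''(B)\ge0$, that is, $A_{22}\le0$. Then the leading $2\times2$ minor of $A$, which equals $\frac14(d_1+d_2)^2-|w_{12}|^2$, is nonpositive. By (6), the corresponding minor $\hat m$ of the positive definite matrix $\hat A$ satisfies $0<\hat m\le\delta$. Fischer's inequality gives

$$
\det\hat L_t\le\det\hat A\le d_3\hat m\le d_3\delta .
$$

On the other hand, choose $t$ so that $v_3=v_1/\sqrt2$. Then $\det L_t=-v_2^2A_{22}\ge0$, and (8) gives $\det\hat L_t>d_3\delta$. This is a contradiction. ∎

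**Theorem 4.** *For every $n\ge2$, the action of $Sp(n)\times U(3)$ on $\mathbb H^{n\times3}$ is trap free.*

**Proof.** We begin with $n=3$.

*Regular points.* Write $X=x^*x=P+\Omega j$, with $P$ complex Hermitian and $\Omega$ complex skew symmetric. The group acts by $(P,\Omega)\mapsto(UPU^*,U\Omega U^T)$. Call $x$ *regular* if it is invertible, $P$ has simple eigenvalues, and the three entries $\Omega_{ab}$, $a<b$, are nonzero in an orthonormal eigenbasis of $P$.

A regular point has stabilizer $\pm(I,I)$. Every other point is fixed by a circle. For singular $x$ the circle lies in $Sp(3)$. Otherwise some eigenbasis has an entry $\Omega_{ab}=0$ with $a<b$, and a circle of diagonal matrices $U$ fixes $X$. The nonregular points have codimension at least two. So if $R$ is the set of regular points, $R/G$ is a connected manifold.

*Nondegeneracy.* We claim that if $x$ and $y$ are regular, $y\in N_x$, and $H=H_{x,y}\ge0$, then $H$ is positive definite.

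By diagonalizing $P$ and adjusting three phases, we can make $P$ and $\Omega$ real. We may therefore assume that $x=X^{1/2}$ has entries in $\mathbb D$. Conjugation by $j$ splits $V=V^+\oplus V^-$ and $\mathfrak g=\mathfrak g^+\oplus\mathfrak g^-$ into eigenspaces, with $V^+=\mathbb D^{3\times3}$. Here $\dim\mathfrak g^-=12+6=\dim V^-$. Regularity of $x$ gives $\mathfrak g^-x=V^-$, so $y\in V^+$. Regularity of $y$ gives $\mathfrak g^-y=V^-$. Thus $H$ is nondegenerate, and hence positive definite, on $\mathfrak g^-$. Moreover $\mathfrak g^+$ and $\mathfrak g^-$ are $H$-orthogonal.

Stationarity in the directions of $Sp(3)$ says that $xy^*$ is Hermitian. On those directions $H(\xi)=\operatorname{Re}\operatorname{tr}(\xi^*\xi\,xy^*)$. It follows that $xy^*$ is positive semidefinite, and, being invertible, positive definite.

Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the singular values of $xU^*y^*$. Then

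$$
F(U):=\max_{S\in Sp(3)}\langle SxU^*,y\rangle=\sigma_1 .
$$

For $U=I$ this maximum is attained nondegenerately at $S=I$. So $F$ is stationary at $I$, and $-F''(B)=\min_\xi H(\xi,B)$, the minimum being over $\xi\in\mathfrak{sp}(3)$. We know that $F''(i\Sigma)<0$ for nonzero real symmetric $\Sigma$. It remains to prove that $F''(B)<0$ for nonzero real skew symmetric $B$.

Scale $x$ so that $\sigma_2=1$ at $U=I$. With $Y=y^*y$, put

$$
p=\langle UXU^*,Y\rangle=\sigma_1^2-2\sigma_2,\qquad
q=\langle UX^\#U^*,Y^\#\rangle=\sigma_2^2-2\sigma_1\sigma_3 .
$$

The function $\sigma_3$ is constant. Differentiating along a one-parameter subgroup, we find at $I$ that

$$
(p+q)'=0,\qquad 2(\sigma_1-\sigma_3)F''=(p+q)''-\tfrac12(p')^2 .\tag{9}
$$

Here $\sigma_1-\sigma_3=\sigma_1\sigma_2-\sigma_3>0$. In a direction $i\Sigma$ we have $p'=0$, because $[i\Sigma,X]$ has entries in $i\mathbb D$. So $\Phi=p+q$ satisfies the hypotheses of the lemma. The lemma and (9) give $F''(B)<0$, proving the claim.

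*Uniqueness.* Fix a regular $x$, and let $C$ be the set of $y\in N_x$ for which $H_{x,y}$ is positive definite. This is an open convex cone in $N_x$, and its points are regular. The projection $C\to R/G$ is a local diffeomorphism, because $\xi y\in N_x$ implies $H_{x,y}(\xi)=0$. By the claim, no boundary point of $C$ is regular, so the projection is proper. It is therefore a finite covering, and it is universal because $C$ is convex. A nontrivial finite group cannot act freely on a Euclidean space [11], so the projection is injective.

If $x$ and $gx$ are both nondegenerate maxima of $\ell_y$, then $y$ and $g^{-1}y$ both lie in $C$. They are therefore equal, and the two maxima have the same value. Theorem 1(d) settles the case $n=3$.

*General $n$.* The maximum $F(U)$ over $Sp(n)$ depends only on $U$ and the Gram matrices $X,Y$, and it depends on them continuously. When $X$ comes from a regular $3\times3$ matrix, the case $n=3$ shows that the sets $\{F\ge c\}$ in $U(3)/\{\pm I\}$ are connected. By taking limits as in Theorem 1, they are connected for all positive semidefinite $X,Y$.

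The set $\{\langle SxU^*,y\rangle\ge c\}$ in $(Sp(n)\times U(3))/\{\pm(I,I)\}$ is compact and maps onto $\{F\ge c\}$. Its fibers are superlevel sets of linear functions on $Sp(n)$. These are connected, since $Sp(n)$ is an orbit of the polar action of $Sp(n)\times Sp(n)$ on $\mathbb H^{n\times n}$. So the set is connected, and Theorem 1(c) holds. ∎

One of the slices of this action is Brockett's weighted problem with a linear term of rank one.

**Theorem 5.** *For Hermitian $n\times n$ matrices $Q,N$ and vectors $u,v\in\mathbb C^n$, let*

$$
\eta(\Theta)=\operatorname{tr}\Theta^*Q\Theta N-2\operatorname{Re}\,u^*\Theta v .
$$

*If $n\le3$, every local minimum of $\eta$ on $U(n)$ is global. For each $n\ge4$ this fails for some data. For real data and every $n$, the minimum over $U(n)$ equals the minimum over $O(n)$.*

**Proof.** This is the matching problem for the action $(N,v)\mapsto(\Theta N\Theta^*,\Theta v)$. The slice at $I\in\mathbb H^{3\times3}$ in Theorem 4 is the action of $U(3)$ on pairs $(P,\Omega)$. The conjugate of the axial vector of $\Omega$ is transformed by $\Theta=U/\det U$, and these matrices $\Theta$ fill $U(3)$. So the case $n=3$ follows from Theorem 2(i).

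The problem of size $n-1$ occurs in the slice of the problem of size $n$ at $(e_ne_n^T,0)$. For the first two assertions it is therefore enough to give a counterexample with $n=4$. Take

$$
Q=\operatorname{diag}(0,1,9,81),\qquad N=\operatorname{diag}(0,81,9,1),\qquad u=v=10e_1 .
$$

The quadratic term of $\eta(e^B)$ is

$$
-\sum_{a<b}(Q_{aa}-Q_{bb})(N_{aa}-N_{bb})|B_{ab}|^2+100\sum_b|B_{1b}|^2 .
$$

It is positive except in the directions that fix $(N,v)$. So $I$ is a local minimum, with value $43$. A permutation that orders the two diagonals oppositely gives the value $18$.

For real data we may assume, by continuity, that $Q$ is diagonal with distinct entries and that $u$ has no zero entry. At a minimum put $N'=\Theta N\Theta^*$ and $v'=\Theta v$. Stationarity says that $N'Q-v'u^T$ is Hermitian. Its diagonal entries show that $v'$ is real, and the remaining entries then show that $N'$ is real. The real pairs $(N,v)$ and $(N',v')$ have the same eigenvalues, and the vectors have projections of equal length on corresponding eigenspaces. Hence an element of $O(n)$ carries one pair to the other. ∎

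## THE REMAINING IRREDUCIBLE PROBLEMS

**Theorem 6.** *Let a compact connected Lie group act orthogonally and irreducibly on $V$, and suppose that the action is not orbit equivalent to one in (3). Then it is trap free if and only if it is polar or is orbit equivalent to one in (1) or (2).*

**Proof.** Sufficiency follows from [2, 3, 5] and Theorems 1, 3 and 4.

Conversely, suppose the action is trap free. We may take $G$ to be a product of simply connected simple groups and at most one circle, acting with finite kernel. We use the standard coordinates for roots and weights [12]. Write $d(\gamma)$ for the least number of roots with sum $\gamma$. For classical groups, write $|\gamma|_1$ for the sum of the absolute values of the coordinates, so that $|\gamma|_1\le2d(\gamma)$. The labels (i)–(iv) refer to Theorem 2.

We also use the list of groups transitive on spheres [13]. The absolutely irreducible ones are

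$$
SO(n)\ (n\ge3),\quad G_2,\quad Spin(7),\quad Spin(9),\quad Sp(n)Sp(1)\ (n\ge2).\tag{10}
$$

The only semisimple groups transitive on the projective space of a complex module are $SU(m)$ and $Sp(n)$, in their standard modules up to duality.

**Case 1: $V$ has an invariant complex structure, and $G$ has at most one simple factor.** A circle acts polarly, so suppose there is a simple factor, with highest weight $\lambda$.

If $\lambda$ is of real type, then $V=\mathbb R^2\otimes W$, and (iv) puts $W$ in the list (10). The group $Spin(9)$ gives an action in (1), and the other simple groups give polar actions.

Otherwise apply (ii) at a highest weight vector. The lowest weight is $-\lambda^*$, where $\lambda^*$ is the highest weight of the dual module, so $d(\lambda+\lambda^*)\le2$. For classical groups, the bound $|\lambda+\lambda^*|_1\le4$ leaves, up to duality, the modules $\mathbb C^n$, $S^2\mathbb C^n$, $\Lambda^2\mathbb C^n$ of $SU(n)$, the standard module of $Sp(n)$, and the half-spin module of $Spin(10)$. For $E_6$, the bound $\|\lambda+\lambda^*\|^2\le8$ leaves $\mathbb C^{27}$. For $E_7$ nothing is left, because $\langle2\lambda,\omega_7\rangle\ge3$ while $\langle\alpha,\omega_7\rangle\le1$ for every root $\alpha$. The other exceptional groups have only modules of real type.

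With a circle factor, all these actions are polar. Without it they are still polar [4], except for $S^2\mathbb C^n$, $\Lambda^2\mathbb C^{2n}$ and $\mathbb C^{27}$. These carry the determinant, the Pfaffian and the cubic invariant, so (iii) excludes them.

**Case 2: $V$ has an invariant complex structure, and $G$ has several simple factors.** Write $V=W_1\otimes_{\mathbb C}W_2$, with simple factors acting on both sides, and apply (iv) to highest weight vectors. Each highest weight orbit is then open, as well as closed, in projective space. So there are exactly two simple factors, each acting in its standard module. Regard $V$ as a space of linear maps between the two modules.

Two special unitary factors give polar actions, except for $SU(n)\times SU(n)$ without a circle, which the determinant excludes. So let the target be $\mathbb C^{2n}$, $n\ge2$, with unitary symplectic basis $e_k,e_k'$ of weights $\pm s_k$. Let $x$ send basis vectors $f_1,\dots,f_r$ to distinct positive multiples of $e_1,\dots,e_r$, and the other basis vectors to zero. The slice at $x$ contains $\operatorname{Hom}(\ker x,(\operatorname{im}x)^\perp)$.

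Suppose $G=U(1)\times Sp(m)\times Sp(n)$ with $m\ge2$. Use a symplectic basis $f_k,f_k'$, and take $r=2$. The stabilizer is locally $T^3\times Sp(m-2)\times Sp(n-2)$. The coordinates on $T^3$ are $s_1,s_2$ and the weight $c$ of the circle. The maps $f_k'\mapsto e_l'$ with $k,l\le2$ span invariant lines of weights $2c$ and $2c\pm(s_1-s_2)$. This contradicts (iii).

Suppose instead that the first factor is $U(m)$ or $SU(m)$. The stabilizer is $T^r\times U(m-r)\times Sp(n-r)$, with a determinant condition in the second case. The slice contains the modules $\operatorname{Hom}(\mathbb C^{m-r},\mathbb Ce_k')$, $k\le r$. Up to sign these have weights $s_k+t$, where $t$ is a weight of $\mathbb C^{m-r}$. The slice also contains lines of weights $s_k+s_l$, $k<l\le r$. Indeed, the pullback of the symplectic form vanishes along $Gx$, while its derivative at $x$ produces every alternating form on $\mathbb C^r$. This yields three exclusions.

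- $SU(4)\times Sp(n)$ is excluded by the Pfaffian of the pulled back form.
- In all other cases with $m\ge4$ and $n\ge3$, take $r=3$. The weights $s_1+s_3$, $s_2+s_3$, $s_1+t$, $s_2+t$ belong to four inequivalent modules and are dependent.
- For $SU(3)\times Sp(n)$, take $r=2$. Then $t=-s_1-s_2$, and we obtain lines with the dependent weights $s_1+s_2$, $-s_2$, $-s_1$.

There remain $U(2)\times Sp(n)$, $U(3)\times Sp(n)$, $U(m)\times Sp(2)$ for $m\ge4$, and $SU(m)\times Sp(2)$ for $m\ge5$. The last has the same orbits as $U(m)\times Sp(2)$, because every $x$ has a kernel. All of these occur in (1), (2) or (3).

From now on $V$ is absolutely irreducible, so $G$ is semisimple.

**Case 3: $V=W_1\otimes_{\mathbb R}W_2$ for a splitting of $G$ into two nontrivial factors.** By (iv), both factors occur in (10). The slice at $w_1\otimes w_2$ contains $w_1^\perp\otimes w_2^\perp$, with the action of the product of the two stabilizers. This step can be repeated.

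If at some stage one factor is the sum of two inequivalent irreducible modules, a generic orbit spans that factor without being a sphere. By (iv), the action on the other factor must then be trivial.

For $Spin(9)$ and $Sp(n)Sp(1)$ such a splitting appears after one step, with dimensions $7+8$ and $3+(4n-4)$. No group in (10) becomes trivial after one step, so these two are excluded. For $G_2$ the splitting $1+4$ appears after two steps, so the other factor must be $SO(3)$. For $Spin(7)$ it appears after three steps, so the other factor must be $SO(3)$ or $SO(4)$. The actions of $SO(m)\times SO(n)$ and $Spin(7)\times SO(3)$ are polar, and the remaining two are in (2).

In all other cases, either $G$ is simple, or it has two simple factors whose modules are both of quaternionic type. Let $\Lambda$ be the highest weight of $V\otimes\mathbb C$, with weight vector $v$. Applying (ii) at $v+\bar v$ shows that every weight $\nu$ satisfies

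$$
d(\Lambda-\nu)\le2\quad\text{or}\quad d(\Lambda+\nu)\le2 .\tag{11}
$$

Cases 4 and 5 produce a list of candidates, which we then examine together.

**Case 4: $G$ is simple and zero is a weight.** If $\Lambda$ is a root, the action is polar. Suppose it is not a root.

If every root is a weight, a generic zero weight vector has the maximal torus as its connected stabilizer. Every weight that is not a root occurs in the slice. By (iii), the Weyl orbit of $\Lambda$ then consists of a basis and its negatives. This basis is orthogonal, since the Weyl group is irreducible and so has only one invariant inner product up to scale. Hence the root system can be written as $B_n$, $C_n$ or $D_n$, with $\Lambda=ke_1$. If $k\ge3$, the weight $(k-1)e_1+e_2$, or $2e_1$ for $B_1$, contradicts (iii). This leaves the polar action on traceless symmetric matrices.

If the long roots are not weights, then $\Lambda$ does not dominate the highest root. As $\Lambda$ is not a root, this happens only for $C_n$, with $\Lambda=e_1+\dots+e_{2k}$ and $k\ge2$. Condition (11) with $\nu=0$ gives $k=2$. The action is polar for $n=4$, and we keep $n\ge5$ as a candidate.

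**Case 5: the remaining weights.** Suppose first that there are two factors, with $\Lambda=\lambda+\lambda'$. Condition (11) for $\nu=\lambda-\lambda'$ gives, say, $d(2\lambda')\le2$. By the list in Case 1, the second factor is $Sp(n)$, $n\ge1$, in its standard module. Applying (11) to $\nu+\lambda'$, we find that every weight $\nu$ of the first module satisfies

$$
d(\lambda-\nu)\le2\quad\text{or}\quad d(\lambda+\nu)\le1 .\tag{12}
$$

If $G$ is simple, put $\lambda=\Lambda$. In both situations $\lambda$ is a self-dual weight of a simple group, outside the root lattice. It satisfies (11), and it satisfies (12) if it is of quaternionic type. The minuscule weights in its class occur in the module. We go through the types.

*Type $C_m$, $m\ge1$.* The module is quaternionic, and $\nu=-e_1$ gives $|\lambda|_1\le3$. So $\lambda$ is $e_1$, $3e_1$, $2e_1+e_2$ or $e_1+e_2+e_3$.

*Types $B_m$ and $D_m$, $m\ge3$.* The coordinates of a root have absolute value at most one. A Weyl image $\nu=(\lambda_2,-\lambda_1,\dots)$ therefore gives $\lambda_1+\lambda_2\le2$. Put $\omega=(\frac12,\dots,\frac12)$. Up to an automorphism there are three possibilities.

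- The type is $D_m$ and $\lambda=e_1+\dots+e_k$, with $k<m$ odd. Taking $\nu=e_m$ gives $k=1$ or $k=3$.
- $\lambda=\omega$. Changing $h$ signs, with $h$ even in type $D$, gives $|\lambda-\nu|_1=h$ and $|\lambda+\nu|_1=m-h$. This leaves the real modules of $B_3,B_4,B_7,B_8,D_4,D_8$ and the quaternionic modules of $B_5,B_6,D_6$.
- $\lambda=\omega+e_1$. For $m\ge5$ take $\nu=(\frac12,-\frac32,-\frac12,-\frac12,-\frac12,\frac12,\dots,\frac12)$. Then $|\lambda-\nu|_1=6$ and $|\lambda+\nu|_1=m-2$. This violates (11) for $m\ge7$, and violates (12) in the quaternionic cases $m=5,6$. For $D_4$, triality identifies $\lambda$ with $e_1+e_2+e_3$. There remain $B_3$ and $B_4$.

*Type $A_{2p-1}$, $p\ge3$.* Here $\lambda=(a_1,\dots,a_p,-a_p,\dots,-a_1)$ with each $a_r-\frac12$ a nonnegative integer. Let $b$ be the sum of these integers. For $0\le h\le p$ there is a minuscule weight $\nu$ with $|\lambda-\nu|_1=2b+2h$ and $|\lambda+\nu|_1=2b+2p-2h$. The module is real for even $p$ and quaternionic for odd $p$. Taking $h=\lceil p/2\rceil$ leaves only $\Lambda^4\mathbb C^8$ and $\Lambda^3\mathbb C^6$.

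*Type $E_7$.* The module is quaternionic. A minuscule $\nu$ with $\langle\nu,\omega_7\rangle=-\frac12$ gives $\langle\lambda,\omega_7\rangle\le\frac32$, so $\lambda$ is $\omega_7$ or $\omega_2$. The roots having inner product one with $\omega_2$ are indexed by triples from a seven element set, and two triples sharing exactly one element give orthogonal roots $\alpha,\beta$. For $\lambda=\omega_2$, the weight $\nu=-\lambda+\alpha+\beta$ has $\|\lambda-\nu\|^2=10$ and $\|\lambda+\nu\|^2=4$, contrary to (12). So $\lambda=\omega_7$.

**Elimination of the candidates.** The following are polar:

- the vector modules, the spin modules of $B_3,B_4,D_4,D_8$, and $\Lambda^4\mathbb C^8$;
- the standard tensor product for $Sp(m)\times Sp(n)$;
- the products with $Sp(1)$ of $S^3\mathbb C^2$, of $\Lambda^3_0\mathbb C^6$ for $Sp(3)$, of $\Lambda^3\mathbb C^6$, of a half-spin module of $D_6$, and of $\mathbb C^{56}$.

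The product of $S^3\mathbb C^2$ with $Sp(n)$, $n\ge2$, is in (1), and $Spin(11)\times Sp(1)$ is in (3).

For every other candidate $d(2\Lambda)>2$. The Lie algebra of the stabilizer of $v+\bar v$ is then spanned by $\ker\Lambda$ and the root spaces orthogonal to $\Lambda$. The complexified slice contains what is left of $V\otimes\mathbb C$ after removing the weights $\pm\Lambda$ and one copy of $\pm(\Lambda-\alpha)$ for each root with $\langle\Lambda,\alpha\rangle>0$. We show that this slice is never trap free, which contradicts (i).

In the following cases the slice contains an irreducible module that is not self-dual and was excluded in Case 1 or Case 2.

| Candidate | Module in the slice |
|---|---|
| $D_m$, $\Lambda=e_1+e_2+e_3$, $m\ge4$ | $S^2\mathbb C^3$ of $SU(3)$, inside $\Lambda^3\mathbb R^6$ |
| Spin module of $B_m$, $m=7,8$ | $\Lambda^3\mathbb C^m$ of $SU(m)$ |
| $C_n$, $\Lambda=e_1+\dots+e_4$, $n\ge5$ | $\mathbb C^{20}\otimes\mathbb C^{2n-8}$ of $SU(4)\times Sp(n-4)$, with highest weight $e_1+e_2-e_4+e_5$ |
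| $\Lambda^3_0\mathbb C^6$, $\Lambda^3\mathbb C^6$, the spin modules of $B_5$ and $D_6$, and $\mathbb C^{56}$, each with $Sp(n)$, $n\ge2$ | $W\otimes\mathbb C^{2n-2}$, where $W$ is respectively $S^2\mathbb C^3$, $\mathbb C^3\otimes\mathbb C^3$, $\Lambda^2\mathbb C^5$, $\Lambda^2\mathbb C^6$, $\mathbb C^{27}$ |

In the last row, $W$ lies in the span of the root vectors applied to the highest weight vector of the first factor.

In the next cases there is a root $\gamma$ such that both $\Lambda-\gamma$ and $\Lambda-2\gamma$ survive in the slice.

| Candidate | $\gamma$ | Multiplicity of $\Lambda-\gamma$ |
|---|---|---|
| $B_m$, $\Lambda=\omega+e_1$, $m=3,4$ | $e_1$ | $m$ |
| $Sp(m)\times Sp(n)$, $\lambda=3e_1$, $m\ge2$ | $2e_1$ | $m$ |
| $Sp(m)\times Sp(n)$, $\lambda=2e_1+e_2$, $m\ge2$ | $2e_1$ | $2m-2$ |
| $Sp(m)\times Sp(n)$, $\lambda=e_1+e_2+e_3$, $m\ge4$ | $e_2+e_3$ | $m-2$ |

In the first row both weights have multiplicity $m$, and at most two copies of each are removed. In the other rows one copy of $\Lambda-\gamma$ is removed, and no copy of $\Lambda-2\gamma$. In every row $\gamma$ is nonzero on the center of the stabilizer's Lie algebra. The restricted weights $-\gamma$ and $-2\gamma$ therefore belong to inequivalent real modules with invariant complex structures, contrary to (iii).

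The last candidate is $Spin(13)\times Sp(n)$. Its stabilizer is locally $U(6)\times Sp(n-1)$, and the slice contains $\Lambda^3\mathbb C^6$ and $\Lambda^4\mathbb C^6$. Write $e_{123}=e_1\wedge e_2\wedge e_3$, and so on. For the vectors $e_{123}+e_{456}$ and $e_{1234}+e_{1256}+e_{3456}$, both functionals in (iii) are multiples of the trace on $\mathfrak u(6)$. They are dependent, and the proof is complete. ∎
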